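\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title[Krasnosel'ski\u{\i}--Mann Iterations in Arbitrary Norms]
{An Energy Inequality for Inexact and Bregman Krasnosel'ski\u{\i}--Mann Iterations in Every Finite-Dimensional Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

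\begin{abstract}
We show that the Hilbert-space energy inequality for inexact Krasnosel'ski\u{\i}--Mann iterations holds in every finite-dimensional normed space, with a constant depending only on the dimension. No smoothness or strict convexity of the norm is needed, and the property characterizes finite dimension. It follows that every averaged map with a fixed point has a Lipschitz Lyapunov function with quadratic decrease, and that the iteration tolerates errors quadratic in the residual. We deduce local almost-sure convergence and residual bounds for stochastic Bregman iterations of norm-nonexpansive maps, allowing adaptive geometries and heavy-tailed noise. Counterexamples show that convergence is not global, even for the entropy on a triangle, and is not even local in infinite dimension.
\end{abstract}
\maketitle

\section{Introduction}

A standard way to compute a fixed point of a nonexpansive map $T$ is the Krasnosel'ski\u{\i}--Mann (KM) iteration \cite{Kra,Mann}. With errors $e_n$, it reads
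\begin{equation}\label{eq:KM}
x_{n+1}=(1-\alpha)x_n+\alpha Tx_n+e_n .
\end{equation}
Its analysis in Hilbert spaces \cite{BC,Com} rests on the energy inequality
\begin{equation}\label{eq:energy}
\alpha(1-\alpha)\sum_n\|x_n-Tx_n\|^2\le K\Bigl(\dist(x_0,\Fix T)+\sum_n\|e_n\|\Bigr)^2,
\end{equation}
which follows with $K=1$ from the parallelogram law. It gives the rate $o(n^{-1/2})$ for exact iterations \cite{DY}. The same argument works for $2$-uniformly convex norms, but gives nothing once the unit sphere contains a segment.

For general norms, Baillon and Bruck \cite{BB} and Cominetti, Soto and Vaisman \cite{CSV} proved that the residual of the exact iteration is $O(n^{-1/2})$. This bound is sharp in $\ell^\infty$ \cite{BCsharp}. It was extended to inexact iterations by Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}, and to stochastic iterations in finite dimension by Bravo and Cominetti \cite{BCstoch}. Squaring and summing it misses \eqref{eq:energy} by a logarithm.

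Recently, Hashemi Sababe and Lotfali Ghasab \cite{HL} proposed a stochastic KM scheme (Bregman-SKM) in which the average is taken through the gradient of a Legendre function. In contrast with the usual Bregman theory \cite{BBC}, the map is only assumed nonexpansive for the norm. They state almost-sure convergence in reflexive spaces \cite[Theorem~3.3]{HL}. We show below that this statement is false even without noise, so the question of when the scheme converges needs a new answer. Here the missing logarithm is decisive. A Bregman average differs from the ordinary one by a term of order $\|x_n-Tx_n\|^2$, and the known bounds just fail to make these terms summable.

Our main result, Theorem~\ref{thm:main}, is that \emph{\eqref{eq:energy} holds for every norm on $\mathbb R^d$, with $K$ depending only on $d$}. The proof counts how often an orbit can slow down drastically, and then uses an induction on scales to include the errors. We draw three consequences. First, after an arbitrarily small Lipschitz correction, the distance to $\Fix T$ satisfies a Hilbert-type Fej\'er inequality. Second, Bregman-SKM with a smooth kernel converges almost surely on the event that it clusters at a fixed point, and converges with high probability from a good starting point. Third, its averaged Bregman residual is then $O(1/\sum_{n<N}\alpha_n)$. We also prove that neither locality nor finite dimension can be dropped.

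Section~\ref{sec:prelim} contains notation and two lemmas on averaged maps. Section~\ref{sec:rates} proves the energy inequality. Section~\ref{sec:conv} treats Bregman-SKM. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $(\X,\|\cdot\|)$ is a real normed space of dimension $d\ge1$, the set $C\subset\X$ is nonempty, closed and convex, and $T\colon C\to C$ is nonexpansive. Closed balls are written $B(x,\rho)$. We often use the \emph{volume bound}: a ball of radius $\rho$ contains at most $(1+2\rho/a)^d$ points with mutual distances at least $a$.

\begin{Definition}[Residual, speed and defect]
Put $r(x)=\|x-Tx\|$ and $T_\alpha x=(1-\alpha)x+\alpha Tx$. When $\alpha\in(0,1)$ is fixed, we write
\[
S=T_\alpha,\qquad \beta=\alpha(1-\alpha),\qquad s(x)=\|x-Sx\|=\alpha r(x).
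\]
The \emph{defect} of a finite sequence $u=(u_0,\dots,u_m)$ in $C$ is $J(u)=\sum_{n<m}\|u_{n+1}-Su_n\|$.
\end{Definition}

The functions $r$ and $s$ are $2$-Lipschitz. Since $S$ is nonexpansive,
\[
s(Sx)\le s(x),\qquad \|S^nx-x\|\le n\,s(x),\qquad \|u_n-S^nu_0\|\le J(u).
\]

The first lemma is a form of the Baillon--Bruck bound in which the reference point need not be fixed. Its proof adapts the random-walk method of \cite{BB,CSV}.

\begin{Lemma}[Relative Baillon--Bruck Bound]\label{lem:BB}
For $x,y\in C$ and $n\ge0$,
\[
r(S^nx)\le r(y)+\frac{9\|x-y\|}{\sqrt{\beta(n+1)}} .
\]
\end{Lemma}

\begin{proof}
If $\beta n<1$, use $r(S^nx)\le r(y)+2\|x-y\|$. Assume $h:=\sqrt{\beta n}\ge1$ and put $x_k=S^kx$. Consider a Markov chain on triples $(j,k,\iota)$ with $0\le j\le k$ and $\iota\in\{0,1\}$, started at $(n,n,1)$. It stops at the states $(j,j,0)$ and $(0,k,1)$. Otherwise it moves as follows, taking the first option with probability $1-\alpha$ and the second with probability $\alpha$:
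\[
(j,k,0)\to(j,k-1,0)\ \text{or}\ (j,k-1,1),\qquad
(j,k,1)\to(j-1,k,1)\ \text{or}\ (j-1,k,0).
\]
Let $Y=\|x_j-x_k\|$ if $\iota=0$, let $Y=\|x_j-Tx_k\|$ if $\iota=1$, and let $Z=\alpha(k-j)+\iota$. By convexity of the norm and nonexpansiveness, $Y$ is a submartingale. The process $Z$ is a nonnegative martingale starting at $1$. Until the chain stops, its increments are bounded by $1$ and have conditional variance $\beta$.

At $(j,j,0)$ we have $Y=Z=0$. At $(0,k,1)$,
\[
Y\le2\|x-y\|+\|y-TS^ky\|\le2\|x-y\|+Z\,r(y).
\]
Hence $r(x_n)\le r(y)+2\pi_n\|x-y\|$, where $\pi_n$ is the probability of stopping at a state $(0,k,1)$. Reaching such a state takes at least $n$ moves.

Let $\tau$ be the minimum of $n$ and the first time at which $Z\notin(0,h)$. Then $\E Z_\tau=1$ and $Z_\tau\le2h$, so $\beta\,\E\tau\le\E Z_\tau^2\le2h$. Therefore
\[
\pi_n\le\Prob(Z_\tau\ge h)+\Prob(\tau=n)\le 3/h .
\]
Finally, $6/\sqrt n\le9/\sqrt{n+1}$.
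\end{proof}

The second lemma is a discrete form of the classical comparison between a semigroup and its resolvent; see \cite{Plant}.

\begin{Lemma}[Confined Orbits]\label{lem:confined}
Let $h\ge1$ be an integer and suppose that $\|S^kx-x\|\le a$ for $0\le k\le h$. Then some $y\in C\cap B(x,3a)$ has $s(y)\le3a/h$.
\end{Lemma}

\begin{proof}
By the contraction principle there is $y\in C$ with $(h+1)y=x+hSy$, so that $s(y)=\|x-y\|/h$. The numbers $a_k=\|y-S^kx\|$ satisfy $(h+1)a_{k+1}\le a+ha_k$ for $k<h$. If $a_0>a$, then
\[
a_0-2a\le a_h-a\le\Bigl(\frac h{h+1}\Bigr)^h(a_0-a)\le\frac{a_0-a}2 .
\]
Thus $a_0\le3a$ in all cases.
\end{proof}

\section{Non-Asymptotic Residual Bounds in Arbitrary Norms}\label{sec:rates}

In this section we prove two counting lemmas, then the energy inequality and its deterministic consequences. Throughout, $P=9^d$.

A sequence is \emph{self-contracted} if $\|z_k-z_l\|\le\|z_j-z_l\|$ for $j\le k\le l$. Stepanov and Teplitskaya \cite{ST} proved that bounded self-contracted curves have finite length in every finite-dimensional norm. Another proof, based on pigeonholing directions, is in \cite{LOZ}. We need a weaker conclusion that tolerates additive errors, and we prove it directly.

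\begin{Lemma}[Almost Self-Contracted Sequences]\label{lem:self}
Let $I\ge1$ be an integer. Suppose that $z_1,\dots,z_n\in\X$ have mutual distances in $(2^{-I},1]$ and that
\begin{equation}\label{eq:self}
\|z_k-z_l\|\le\|z_j-z_l\|+2^{-I-3}\qquad(j\le k\le l).
\end{equation}
Then $n\le2^I(3P^3I)^P$.
\end{Lemma}

\begin{proof}
Put $\rho_i=2^{-i}$. We build nested partitions of $\{1,\dots,n\}$ into intervals, called \emph{cells}. The largest index of a cell is its \emph{end}. The only cell of level $0$ is the whole set. A cell of level $i<I$ is divided into children from right to left: take its largest unassigned index $e$, and form the longest subinterval ending at $e$ on which $\|z_k-z_e\|\le\rho_{i+1}$.

If $k$ lies in the parent and to the left of this child, then \eqref{eq:self} gives
\[
\|z_k-z_e\|\ge\rho_{i+1}-\rho_{I+3}\ge\rho_{i+2}.
\]
So the ends of the children give $\rho_{i+2}$-separated points in a ball of radius $\rho_i$, and there are at most $P$ children. Cells of level $I$ are singletons.

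Partition the unit sphere into at most $P$ sets of diameter at most $1/2$, called \emph{colors}. Let $k$ lie in a cell of level $i<I$ with end $e$. If $k$ belongs to the rightmost child, it has no color at level $i$. Otherwise $\rho_{i+2}\le\|z_e-z_k\|\le\rho_i$, and the color of $k$ at level $i$ is that of the direction of $z_e-z_k$.

\emph{Claim.} Let $Q$ be a cell of level $j$ and let $j\le j'<I$. At most $2P\,2^{j'-j}$ cells of level $j'$ in $Q$ contain an index that has the same color at levels $j$ and $j'$.

This is clear if $j'\le j+1$. Otherwise let $e$ be the end of $Q$ and put $\varphi(k)=\|z_k-z_e\|\le\rho_j$. Take such an index $k$, in a cell of level $j'$ with end $e'$. The vectors $v=z_e-z_k$ and $v'=z_{e'}-z_k$ satisfy $\rho_{j'+2}\le\|v'\|\le\|v\|$, and their directions differ by at most $1/2$. Hence
\[
\varphi(e')=\|v-v'\|\le\|v\|-\|v'\|+\tfrac12\|v'\|\le\varphi(k)-\tfrac12\rho_{j'+2}.
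\]
If there are $m$ such cells, we obtain $m$ disjoint intervals $[k,e']$. Between consecutive intervals, $\varphi$ increases by at most $\rho_{I+3}\le\frac14\rho_{j'+2}$. Thus $\frac14m\rho_{j'+2}\le\rho_j$, that is, $m\le16\cdot2^{j'-j}$. This proves the claim.

Put $G=3P^3I$. We show by induction on $c$ that, for any cell $Q$ of level $i$ and any set of $c$ colors, at most $2^{I-i}G^c$ indices of $Q$ use only these colors at levels $\ge i$. Only the end of $Q$ uses no color, which settles $c=0$.

Any other index has a first colored level $j\ge i$, and a last level $j'$ at which that same color occurs. Its cell of level $j$ is the one containing the end of $Q$. Fix $j$, $j'$ and the color. By the claim, the index lies in one of at most $2P^22^{j'-j}$ cells of level $j'+1$. From that level on it uses only the other $c-1$ colors. The total count is therefore at most
\[
1+PI\sum_{j\ge i}P^2\,2^{I-j}G^{c-1}\le2^{I-i}G^c .
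\]
Taking $i=0$ and all colors completes the proof.
\end{proof}

An orbit may rotate, so it need not be self-contracted. The next lemma shows that only a few rotations of very different speeds can coexist, and that a thinned orbit is almost self-contracted. For an integer $I\ge5$ put
\begin{equation}\label{eq:par}
\delta=2^{4-I},\qquad\eta=\delta/64,\qquad N_I=2dI\,2^I(3P^3I)^P .
\end{equation}

\begin{Lemma}[Few Slowdowns]\label{lem:slow}
Let $x,y\in C$ and $R>0$ satisfy $\|x-y\|\le R$, and put $x_n=S^nx$. Suppose that integers $0\le t_1<\dots<t_N$ and $h_1,\dots,h_N\ge1$ satisfy
\[
\|x_{t_i+h_i}-x_{t_i}\|>\delta R,\quad h_i\,s(y)\le\eta R\quad(i\le N),\qquad
h_i\,s(x_{t_{i+1}})\le\eta R\quad(i<N).
\]
Then $N\le N_I$.
\end{Lemma}

\begin{proof}
Rescale the norm so that $R=1$. Since $h_{i+1}s(x_{t_{i+1}})>\delta$, we have $h_{i+1}>64h_i$, and so $h_1+\dots+h_j\le2h_j$. Put $M=dI$. We first show that
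\begin{equation}\label{eq:lag}
t_i<2h_{i+M-1}\qquad\text{whenever }i+M-1\le N .
\end{equation}
Suppose not. For $A\subset\{i,\dots,i+M-1\}$ put $h_A=\sum_{j\in A}h_j$. Then $h_A\le t_i$ and $\|x_{h_A}-y\|\le1+h_As(y)\le2$.

Let $A\ne A'$, and let $j$ be the largest element of their symmetric difference, say $j\in A$. Write $h_A=c+h_j+u$ and $h_{A'}=c+u'$, where $c$ collects the indices above $j$ and $u,u'$ those below $j$. Then $(u+u')s(x_{t_j})\le4\eta$. Applying the nonexpansive map $S^{t_j-c}$ gives
\[
\|x_{h_A}-x_{h_{A'}}\|\ge\|x_{t_j+h_j+u}-x_{t_j+u'}\|>\delta-4\eta>\delta/2 .
\]
The volume bound yields $2^M\le(1+8/\delta)^d<2^{dI}$. This contradiction proves \eqref{eq:lag}.

For $1\le k\le n:=\lfloor N/M\rfloor$ put $i_k=(k-1)M+1$, $\tau_k=t_{i_k}$ and $z_k=x_{\tau_k}$. By \eqref{eq:lag}, $\tau_k<2h_{kM}$. Hence $\|z_k-y\|\le2$, and $\tau_ks(z_l)\le2\eta$ for $l>k$. For $j\le k<l$, it follows that
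\[
\|z_k-z_l\|\le\|S^{\tau_k-\tau_j}z_j-S^{\tau_k-\tau_j}z_l\|+2\eta\le\|z_j-z_l\|+2\eta .
\]
Moreover, for $k<l$,
\[
\delta<\|S^{h_{i_k}}z_k-z_k\|\le2\|z_k-z_l\|+h_{i_k}s(z_l)\le2\|z_k-z_l\|+\eta,
\]
so $\|z_k-z_l\|>\delta/4$. Lemma~\ref{lem:self} therefore applies to the points $z_k/4$, and $N<M(n+1)\le N_I$.
\end{proof}

\begin{Theorem}[Energy Inequality]\label{thm:main}
For each $d$ there is a constant $K_d\ge1$, with $\log K_d=O(d\,9^d)$, having the following property. Let $C$ be a closed convex subset of any $d$-dimensional normed space, let $T\colon C\to C$ be nonexpansive, and let $p\in\Fix T$. Then for all $\alpha\in(0,1)$ and all $u_0,\dots,u_m\in C$,
\[
\alpha(1-\alpha)\sum_{n=0}^m\|u_n-Tu_n\|^2\le K_d\Bigl(\|u_0-p\|+\sum_{n=0}^{m-1}\|u_{n+1}-T_\alpha u_n\|\Bigr)^2 .
\]
\end{Theorem}

\begin{proof}
In \eqref{eq:par}, $\delta^2N_I$ is $2^{-I}$ times a polynomial in $I$. We can thus fix $I=O(P\log P)$ such that
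\begin{equation}\label{eq:choice}
64\,\delta^2\,(N_I+2+\delta^{-1})\le\tfrac12 .
\end{equation}
Put $\mu=7/\eta$ and $b=9\alpha/\sqrt\beta$. Lemma~\ref{lem:BB} becomes
\begin{equation}\label{eq:BB}
s(S^nx)-s(y)\le b\|x-y\|/\sqrt{n+1}.
\end{equation}

\emph{Step 1: a scale-invariant constant.} Fix an integer $H$. Call $(u,y,\theta,R)$ \emph{admissible} if $u$ is a sequence in $C$ with at most $H$ terms, $y\in C$, $\theta>s(y)$, $R>0$, and
\[
\|u_0-y\|\le R,\qquad J(u)\le\delta R .
\]
Let $W$ be the least constant such that all admissible data satisfy
\begin{equation}\label{eq:W}
\sum_{n:\,s(u_n)>\theta}s(u_n)^2\le W\lambda^2R^2,\qquad\text{where }\lambda=\frac{\theta}{\theta-s(y)}\ge1 .
\end{equation}
Note that
\begin{equation}\label{eq:lambda}
a\le\lambda\,(a-s(y))\qquad\text{for all }a\ge\theta .
\end{equation}
Since $s(u_n)-s(y)\le2\|u_n-S^ny\|\le4R$, this gives $W\le16H<\infty$. We shall bound $W$ independently of $H$. Fix admissible data and put $x_n=S^nu_0$ for all $n\ge0$. Then $\|u_n-x_n\|\le\delta R$ whenever $u_n$ is defined.

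\emph{Step 2: phases.} Put $t_1=0$. Given $t_i$, let $y_i$ minimize $s$ over $C\cap B(x_{t_i},3\delta R)$, and put $\epsilon_i=s(y_i)$. If $\epsilon_i>\mu\theta$, let $t_{i+1}$ be the first time $t$ with $s(x_t)\le\epsilon_i/\mu$. This time exists by \eqref{eq:BB}, and it exceeds $t_i$. Since $\epsilon_{i+1}\le\epsilon_i/\mu$, there is a first index $N+1$ with $\epsilon_{N+1}\le\mu\theta$.

We claim that $N\le N_I$. For $i\le N$ we have $\epsilon_i\le s(x_0)\le s(y)+2R$ and $s(y)\le\epsilon_i/\mu$, so $\epsilon_i\le4R$. Put $h=\lfloor3\delta R/\epsilon_i\rfloor+1$, so that $3\delta R/h<\epsilon_i$. By Lemma~\ref{lem:confined} and the minimality of $\epsilon_i$, some $h_i\le h$ satisfies $\|x_{t_i+h_i}-x_{t_i}\|>\delta R$. Also $h_i\epsilon_i\le7R$, whence
\[
h_i\max\{s(y),s(x_{t_{i+1}})\}\le7R/\mu=\eta R .
\]
Lemma~\ref{lem:slow} proves the claim.

Let $t_{N+2}$ be the first time $t\ge t_{N+1}$ with $s(x_t)\le(\theta+s(y))/2$. Put $y_{N+2}=x_{t_{N+2}}$ and $t_{N+3}=\infty$. \emph{Phase $i$} is the interval $[t_i,t_{i+1})$. Assign to the phases the thresholds
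\[
\theta_i=2\epsilon_i\ \ (i\le N),\qquad\theta_{N+1}=2\mu\theta,\qquad\theta_{N+2}=\theta .
\]
In every case $\theta_i>s(y_i)$ and
\begin{equation}\label{eq:two}
\frac{\theta_i}{\theta_i-s(y_i)}\le2\lambda .
\end{equation}

\emph{Step 3: terms below the threshold of their phase.} For $i\le N$ we have $s(x_{t_{i+1}-1})>\epsilon_i/\mu>\theta$. By \eqref{eq:BB} and \eqref{eq:lambda}, $t_{i+1}(\epsilon_i/\mu)^2\le b^2\lambda^2R^2$. If phase $N+1$ is nonempty, then $s(x_{t_{N+2}-1})-s(y)>\theta/(2\lambda)$, so $t_{N+2}\theta^2\le4b^2\lambda^2R^2$. Thus every nonempty phase $i\le N+1$ satisfies
\[
t_{i+1}\theta_i^2\le16\mu^2b^2\lambda^2R^2 .
\]
This bounds the sum of $s(u_n)^2$ over those $n$ in phase $i$ with $s(u_n)\le\theta_i$. In phase $N+2$, no such term occurs in \eqref{eq:W}.

\emph{Step 4: terms above the threshold of their phase.} Scan $u$ from the left, and start a new piece whenever the next term would raise the defect of the current piece above $\delta^2R$. Each cut uses up more than $\delta^2R$ of $J(u)$, so there are at most $1/\delta$ cuts. Cut also between phases. This gives at most $N_I+2+1/\delta$ pieces, each of defect at most $\delta^2R$.

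Consider a piece that starts at time $k$ in phase $i$. The point $y'=S^{k-t_i}y_i$ satisfies $s(y')\le s(y_i)$ and
\[
\|u_k-y'\|\le\|u_k-x_k\|+\|x_{t_i}-y_i\|\le4\delta R .
\]
So the piece is admissible together with $(y',\theta_i,4\delta R)$. By \eqref{eq:W} and \eqref{eq:two}, its terms with $s(u_n)>\theta_i$ contribute at most $W(2\lambda)^2(4\delta R)^2$.

\emph{Step 5: conclusion.} Add the bounds of Steps 3 and 4, divide by $\lambda^2R^2$, and take the supremum over admissible data. By \eqref{eq:choice},
\[
W\le16(N_I+1)\mu^2b^2+\tfrac12W .
\]
Hence $W\le32(N_I+1)\mu^2b^2$ for every $H$. Apply \eqref{eq:W} with $y=p$, so that $\lambda=1$, and let $\theta\downarrow0$ and $R\downarrow(\|u_0-p\|+J(u))/\delta$. Since $s=\alpha r$ and $b^2=81\alpha^2/\beta$, the theorem holds with $K_d=2592(N_I+1)\mu^2\delta^{-2}$.
\end{proof}

Along an exact orbit the residuals are nonincreasing. The theorem therefore gives $r(T_\alpha^nx)=o(n^{-1/2})$ in every finite-dimensional norm, whenever $\Fix T\ne\emptyset$. Because the theorem allows errors, it also has a one-step form.

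\begin{Corollary}[Lyapunov Function]\label{cor:lyap}
Suppose that $\Fix T\ne\emptyset$, and put $D(x)=\dist(x,\Fix T)$. For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is a $(1+2\varepsilon)$-Lipschitz function $\Phi$ on $C$ such that $D\le\Phi\le(1+\varepsilon)D$ and
\[
\Phi(T_\alpha x)^2\le\Phi(x)^2-\frac{\varepsilon}{4K_d}\,\alpha(1-\alpha)\|x-Tx\|^2\qquad(x\in C).
\]
\end{Corollary}

\begin{proof}
For nonempty finite sequences $u$ in $C$, put $E(u)=\beta K_d^{-1}\sum_nr(u_n)^2$ and $J_x(u)=\|u_0-x\|+J(u)$. Theorem~\ref{thm:main} gives $\sqrt{E(u)}\le D(x)+J_x(u)$. Hence
\[
V(x)=\sup_u\bigl(\sqrt{E(u)}-2J_x(u)\bigr)
\]
is $2$-Lipschitz, satisfies $0\le V\le D$, and is unchanged if we restrict to $J_x(u)\le D(x)$.

Let $D(x)>0$, and take $u$ with $J_{Sx}(u)\le D(Sx)$. The sequence $u'=(x,u_0,u_1,\dots)$ has $J_x(u')=J_{Sx}(u)\le D(x)$, and therefore
\[
E(u)+\beta r(x)^2/K_d=E(u')\le4D(x)^2 .
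\]
Taking square roots and then the supremum over $u$ gives $V(x)-V(Sx)\ge\beta r(x)^2/(4K_dD(x))$. Put $\Phi=D+\varepsilon V$. Since $D(Sx)\le D(x)$, we obtain $\Phi(x)^2-\Phi(Sx)^2\ge\varepsilon D(x)\,(V(x)-V(Sx))$, as required. The case $D(x)=0$ is trivial.
\end{proof}

Since $K_d$ does not depend on $\alpha$, we can pass to vanishing step sizes.

\begin{Corollary}[Vanishing Step Sizes]\label{cor:steps}
Let $\alpha_n>0$ satisfy $\sum_n\alpha_n^3\le1/(24K_d)$. For $p\in\Fix T$ and all $x_0,\dots,x_N\in C$,
\[
\sum_{n=0}^N\alpha_nr(x_n)^2\le24K_d\Bigl(\|x_0-p\|+\sum_{n=0}^{N-1}\|x_{n+1}-T_{\alpha_n}x_n\|\Bigr)^2 .
\]
\end{Corollary}

\begin{proof}
Write $r_n=r(x_n)$, let $E$ be the left side, and let $\Delta$ be the expression in parentheses. For an integer $m\ge2$, list the points $u_{n,j}=T_{j/m}x_n$, with $0\le j<\lceil m\alpha_n\rceil$, in lexicographic order. Since $\mathrm{Id}-T$ is $2$-Lipschitz,
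\[
r(u_{n,j})\ge(1-2j/m)_+\,r_n,\qquad\|T_{(j+1)/m}x_n-T_{1/m}u_{n,j}\|\le2jr_n/m^2 .
\]
Rounding $\alpha_n$ up to a multiple of $1/m$ adds at most $r_n/m$ to the defect. Apply Theorem~\ref{thm:main} with step $1/m$ and let $m\to\infty$. Since $\int_0^{\alpha_n}(1-2t)_+^2\,dt\ge\alpha_n/6$, the Cauchy--Schwarz inequality gives
\[
\sqrt{E/(6K_d)}\le\Delta+\sum_n\alpha_n^2r_n\le\Delta+\tfrac12\sqrt{E/(6K_d)} .\qedhere
\]
\end{proof}

\begin{Proposition}[Errors Quadratic in the Residual]\label{prop:quad}
Let the steps $\alpha_n\in(0,1)$ be constant, or satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^3\le1/(24K_d)$. Put $\beta_n=\alpha_n(1-\alpha_n)$. Let $p\in\Fix T$, $B(p,3\rho)\subset C$ and $216K_d\Gamma\rho\le1$, where $\rho>0$ and $\Gamma\ge0$. Suppose that $\|y_0-p\|\le\rho$ and that
\[
\|y_{n+1}-T_{\alpha_n}y_n\|\le\Gamma\beta_nr(y_n)^2+\varepsilon_n\qquad\text{whenever }y_n\in B(p,3\rho),
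\]
where $\varepsilon_n\ge0$ and $\sum\varepsilon_n\le\rho$. Then $(y_n)$ stays in $B(p,3\rho)$, converges to a fixed point, and satisfies $\sum\beta_nr(y_n)^2\le216K_d\rho^2$.
\end{Proposition}

\begin{proof}
Put $e_k=\|y_{k+1}-T_{\alpha_k}y_k\|$. We show by induction that $\sum_{k<n}e_k\le2\rho$. If this holds for $n$, then $y_0,\dots,y_n\in B(p,3\rho)$. Theorem~\ref{thm:main} or Corollary~\ref{cor:steps} gives $\sum_{k\le n}\beta_kr(y_k)^2\le216K_d\rho^2$. Hence $\sum_{k\le n}e_k\le216K_d\Gamma\rho^2+\rho\le2\rho$, completing the induction.

As $\sum\beta_n=\infty$, we have $\liminf r(y_n)=0$. So some cluster point $p'$ is fixed. Since $\|y_{n+1}-p'\|\le\|y_n-p'\|+e_n$, the whole sequence converges to $p'$.
\end{proof}

\section{Bregman-SKM Algorithm and Almost-Sure Convergence}\label{sec:conv}

In this section $\mathcal D\subset\X$ is open and convex. A \emph{kernel} is a Legendre function $\vartheta$ whose domain has interior $\mathcal D$ and whose conjugate $\vartheta^*$ is finite everywhere. Then $\nabla\vartheta^*\colon\X^*\to\mathcal D$ is the inverse of $\nabla\vartheta$. The Bregman distance is $D_\vartheta(x,y)=\vartheta(x)-\vartheta(y)-\langle\nabla\vartheta(y),x-y\rangle$.

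\begin{Definition}[Adaptive Bregman-SKM]
Let $(\F_n)$ be a filtration. Given $x_0\in\mathcal D$, adapted kernels $\vartheta_n$ and adapted noise $\xi_n\in\X^*$, set
\begin{equation}\label{eq:BSKM}
\nabla\vartheta_n(x_{n+1})=(1-\alpha_n)\nabla\vartheta_n(x_n)+\alpha_n\bigl(\nabla\vartheta_n(Tx_n)+\xi_{n+1}\bigr).
\end{equation}
With $A_N=\sum_{n<N}\alpha_n$, the averaged residual is $\bar\Res_N=A_N^{-1}\sum_{n<N}\alpha_nD_{\vartheta_n}(x_n,Tx_n)$.
\end{Definition}

In \cite{HL} the noise belongs to $\X^*$ but is written inside the argument of $\nabla\vartheta$. We add it in $\X^*$. The two versions agree when there is no noise.

We use the following assumptions, with $q\in(1,2]$ and deterministic constants.
\begin{itemize}
\item[(A1)] $T\colon\mathcal D\to\mathcal D$ is nonexpansive, $Tp=p$, and $B:=B(p,4\rho)\subset\mathcal D$ with $\rho>0$.
\item[(A2)] Each $\nabla\vartheta_n$ is $L$-Lipschitz on $B$. Within distance $1$ of the convex hull of $\nabla\vartheta_n(B)$, the Hessian $\nabla^2\vartheta_n^*$ exists, is bounded by $L$, and is $\Lambda$-Lipschitz. Moreover, $216K_d\Lambda L^2\rho\le1$.
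\item[(A3)] The steps $\alpha_n\in(0,1)$ are deterministic and nonincreasing, $\sum\alpha_n=\infty$, and
\[
\Sigma:=\alpha_0^{1-1/q}+\sum_n\alpha_n^{2-1/q}<\infty .
\]
\item[(A4)] $\E[\xi_{n+1}\mid\F_n]=0$ and $\E[\|\xi_{n+1}\|_*^q\mid\F_n]\le\sigma^q$.
\end{itemize}
No relation between consecutive kernels is required, and the variance may be infinite if $q<2$. For $q=2$ and $\alpha_n\asymp n^{-a}$, (A3) means $2/3<a\le1$. This is the range obtained in \cite{BCstoch} for ordinary averages, and we borrow from that paper the device of subtracting the averaged noise.

\begin{Lemma}[Averaged Noise]\label{lem:noise}
Assume \textup{(A3)}. Let $(\zeta_n)$ be martingale differences in $\X$ with $\E[\|\zeta_{n+1}\|^q\mid\F_n]\le\nu^q$, where $\nu>0$. Put $U_0=0$ and $U_{n+1}=(1-\alpha_n)U_n+\alpha_n\zeta_{n+1}$. Then $U_n\to0$ a.s., and for a constant $c$ depending only on $\X$,
\[
\E\sum_n\alpha_n\|U_n\|\le c\nu\Sigma,\qquad\Prob\Bigl(\sup_n\|U_n\|>t\Bigr)\le c(\nu/t)^q\,\Sigma .
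\]
\end{Lemma}

\begin{proof}
By equivalence of norms, we may assume that the norm is Euclidean. The standard inequality $\|u+v\|^q\le\|u\|^q+q\|u\|^{q-2}\langle u,v\rangle+2\|v\|^q$ gives
\[
\E[\|U_{n+1}\|^q\mid\F_n]\le(1-\alpha_n)\|U_n\|^q+\alpha_na_n^q,\qquad a_n=2\nu\alpha_n^{1-1/q}.
\]
Since $q\ge2-1/q$, we have $\sum\alpha_na_n^q\le(2\nu)^q\Sigma$. By the Robbins--Siegmund theorem \cite{RS}, $\|U_n\|^q$ converges and $\sum\alpha_n\|U_n\|^q<\infty$ a.s., so the limit is $0$. The maximal inequality for the nonnegative supermartingale $\|U_n\|^q+\sum_{k\ge n}\alpha_ka_k^q$ gives the tail bound.

Define $w_0=a_0$ and $w_{n+1}^q=(1-\alpha_n)w_n^q+\alpha_na_n^q$. Then $\E\|U_n\|\le w_n$. Also $w_n\ge a_n$, because $(a_n)$ is nonincreasing. Concavity of $t^{1/q}$ now gives $w_{n+1}\le w_n-\alpha_n(w_n-a_n)/q$. Summing, we find $\sum\alpha_nw_n\le qa_0+\sum\alpha_na_n\le4\nu\Sigma$.
\end{proof}

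\begin{Theorem}[Almost-Sure Convergence]\label{thm:as}
Assume \textup{(A1)--(A4)}.
\begin{enumerate}
\item[(i)] Almost surely on the event that $x_n\in B(p,\rho/2)$ infinitely often, $(x_n)$ converges to a fixed point, $\sum\alpha_nr(x_n)^2<\infty$, and $\bar\Res_N=O(1/A_N)$.
\item[(ii)] If $x_0\in B(p,\rho/2)$, then with probability at least $1-c\Sigma$ the iterates converge to a fixed point and
\[
\bar\Res_N\le\frac{433\,K_dL\rho^2}{A_N}\qquad\text{for all }N\ge1 .
\]
Here $c$ depends only on $\X,q,L,\Lambda,\sigma$ and $\rho$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Note that $T(B)\subset B$. Put $\Gamma=\Lambda L^2$ and
\[
m_n(t)=(1-t)\nabla\vartheta_n(x_n)+t\nabla\vartheta_n(Tx_n).
\]
If $x_n\in B$, the curve $t\mapsto\nabla\vartheta_n^*(m_n(t))$ joins $x_n$ to $Tx_n$, and its derivative is Lipschitz with constant $\Gamma r(x_n)^2$. Hence
\begin{equation}\label{eq:mean}
\|\nabla\vartheta_n^*(m_n(\alpha_n))-T_{\alpha_n}x_n\|\le\tfrac12\Gamma\beta_nr(x_n)^2 .
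\end{equation}
Let $\zeta_{n+1}=\nabla^2\vartheta_n^*(m_n(\alpha_n))\,\xi_{n+1}$ if $x_n\in B$, and $\zeta_{n+1}=0$ otherwise. The Hessian is $\F_n$-measurable, so Lemma~\ref{lem:noise} applies with any positive $\nu\ge L\sigma$. If $x_n\in B$ and $\alpha_n\|\xi_{n+1}\|_*\le1$, then Taylor's formula and \eqref{eq:mean} give
\begin{equation}\label{eq:taylor}
\|x_{n+1}-T_{\alpha_n}x_n-\alpha_n\zeta_{n+1}\|\le\tfrac12\Gamma\beta_nr(x_n)^2+\Lambda\alpha_n^q\|\xi_{n+1}\|_*^q .
\end{equation}

Put $y_n=x_n-U_n$ and $\varepsilon_n=2\alpha_n\|U_n\|+\Lambda\alpha_n^q\|\xi_{n+1}\|_*^q$. Let $G_k$ be the event that
\[
\sup_{n\ge k}\|U_n\|\le\frac\rho2,\quad\sum_{n\ge k}\alpha_n^q\|\xi_{n+1}\|_*^q\le1,\quad\sum_{n\ge k}\varepsilon_n\le\rho,\quad\sum_{n\ge k}\alpha_n^3\le\frac1{24K_d}.
\]
Both $\sum\alpha_n^q$ and $\sum\alpha_n^3$ are at most $\Sigma$. By Lemma~\ref{lem:noise} and (A4), almost surely $G_k$ holds for all large $k$. By the same bounds and Markov's inequality, $\Prob(G_0)\ge1-c\Sigma$.

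Suppose that $G_k$ holds and $x_k\in B(p,\rho/2)$. Then $\|y_k-p\|\le\rho$. If $n\ge k$ and $y_n\in B(p,3\rho)$, then $x_n\in B$ and
\[
y_{n+1}-T_{\alpha_n}y_n=(x_{n+1}-T_{\alpha_n}x_n-\alpha_n\zeta_{n+1})+\alpha_n(Tx_n-Ty_n).
\]
We have $r(x_n)^2\le2r(y_n)^2+8\|U_n\|^2$ and $4\Gamma\|U_n\|\le1$. So \eqref{eq:taylor} gives
\[
\|y_{n+1}-T_{\alpha_n}y_n\|\le\Gamma\beta_nr(y_n)^2+\varepsilon_n .
\]
Apply Proposition~\ref{prop:quad} pathwise from time $k$, with $C=B$. It shows that $(y_n)$ converges to a fixed point, and so does $(x_n)$ because $U_n\to0$. Since $\alpha_n\le2\beta_n$ for $n\ge k$,
\[
\sum_{n\ge k}\alpha_nr(x_n)^2\le864K_d\rho^2+8\sum_{n\ge k}\alpha_n\|U_n\|^2\le866K_d\rho^2 .
\]
Finally, $D_{\vartheta_n}(x_n,Tx_n)\le\frac L2r(x_n)^2$ when $x_n\in B$. Taking $k$ large proves (i), and taking $k=0$ proves (ii).
\end{proof}

For a single smooth kernel, the smallness condition in (A2) holds automatically near each fixed point.

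\begin{Corollary}[Dichotomy]\label{cor:dich}
Let $T\colon\mathcal D\to\mathcal D$ be nonexpansive for some norm, and let $\vartheta_n=\vartheta$ be a $C^3$ kernel with positive definite Hessian. Assume \textup{(A3)} and \textup{(A4)}. Then almost surely either no cluster point of $(x_n)$ is a fixed point, or $(x_n)$ converges to a fixed point and $\bar\Res_N=O(1/A_N)$.
\end{Corollary}

\begin{proof}
The conjugate $\vartheta^*$ is $C^3$. By compactness, each $p\in\Fix T$ satisfies (A1) and (A2) with some $\rho_p>0$. Countably many open balls with centers $p$ and radii $\rho_p/2$ cover $\Fix T$. Apply Theorem~\ref{thm:as}(i) to each of them.
\end{proof}

Without noise, \eqref{eq:mean} and Proposition~\ref{prop:quad} also give local convergence for every constant step size.

\section{Counterexamples: Global Convergence and Infinite Dimension}\label{sec:counter}

In this section there is no noise and the kernel is fixed. Both constructions allow constant steps and all steps in $(0,1)$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Each contradicts \cite[Theorem~3.3]{HL}.

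\begin{Proposition}[Entropy on the Triangle]\label{prop:entropy}
Give the plane $\{x\in\mathbb R^3:\sum x_i=1\}$ the Euclidean distance. Let $\mathcal D$ be the open simplex and $\vartheta(x)=\sum x_i\log x_i$. Suppose that $\alpha_n\to a<1$. Then there are a nonexpansive map $T$ from the plane into $\mathcal D$, with a unique fixed point, and a starting point for which \eqref{eq:BSKM} satisfies $\inf_nr(x_n)>0$.
\end{Proposition}

\begin{proof}
Use polar coordinates about the barycenter $o$:
\[
x_i=\tfrac13(1+b\cos\phi_i),\qquad\phi_i=\phi+2\pi i/3,\qquad\|x-o\|^2=b^2/6 .
\]
Let $T$ be the projection onto the disc $\{b\le0.99\}$, followed by rotation through a small angle $\omega>0$. Its only fixed point is $o$. One step sends $x$ to the probability vector $x^+$ proportional to $(x_i^{1-\alpha}(Tx)_i^\alpha)_i$. All implied constants below are absolute.

First,
\begin{equation}\label{eq:nojump}
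b(x^+)\ge\min\{b(x),0.99\}-O(\omega).
\end{equation}
Indeed, replacing $Tx$ by the projection $y$ of $x$ changes $x^+$ by $O(\omega)$. The resulting vector $z$ equals $x$ if $b(x)\le0.99$. Otherwise $z_i$ is proportional to $y_i(x_i/y_i)^{1-\alpha}$, and $x_i/y_i$ increases with $y_i$. Chebyshev's sum inequality gives $\langle z,y\rangle\ge\|y\|^2$, so $b(z)\ge0.99$.

Now let $0.95\le b\le0.96$, and put $v=Tx-x=\omega\,\partial_\phi x+O(\omega^2)$. Taylor expansion gives
\[
x_i^+=x_i+\alpha v_i+\frac\beta2\Bigl(x_i\sum_j\frac{v_j^2}{x_j}-\frac{v_i^2}{x_i}\Bigr)+O(\alpha\omega^3).
\]
Also $\|x+\alpha v-o\|^2=\|x-o\|^2-\beta\|v\|^2$. The increments in one step are therefore
\[
\Delta\phi=\alpha\omega+O(\alpha\omega^2),\qquad\Delta(b^2)=\beta\omega^2b^2g(b,\phi)+O(\alpha\omega^3),
\]
where
\[
g(b,\phi)=-1+\frac13\sum_{i=1}^3\frac{(b^2-2b\cos\phi_i)\sin^2\phi_i}{1+b\cos\phi_i}.
\]
The mean of $\sin^2\phi/(1+b\cos\phi)$ over a period is $1/(1+\sqrt{1-b^2})$. So the mean of $g$ is
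\[
\bar g(b)=\frac{2+b^2}{1+\sqrt{1-b^2}}-2>0.2\qquad(0.95\le b<1).
\]
The function $\psi(b,\phi)=b^2\int_0^\phi(\bar g(b)-g(b,t))\,dt$ is smooth and periodic in $\phi$. For $\Psi=b^2+(1-a)\omega\psi$ we obtain
\[
\Delta\Psi=\alpha\omega^2b^2\bigl[(1-a)\bar g(b)+O(|\alpha-a|+\omega)\bigr].
\]
Hence there is $n_0$ such that, for all small $\omega$, $\Psi$ increases at each step $n\ge n_0$ that starts in this annulus.

Start with $b=0.97$. By \eqref{eq:nojump}, $b(x_n)\ge0.96$ for $n\le n_0$ if $\omega$ is small. Suppose that $n$ is the first time with $b(x_n)<0.95$, and let $m<n$ be the last time with $b(x_m)\ge0.96$. Then $b(x_{m+1})\ge0.96-O(\omega)$ and $\Psi(x_n)\ge\Psi(x_{m+1})$. Since $\Psi=b^2+O(\omega)$ at these points, this is impossible for small $\omega$. So $b(x_n)\ge0.95$ for all $n$, and compactness bounds $r(x_n)$ from below.
\end{proof}

\begin{Proposition}[Infinite Dimension]\label{prop:infinite}
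Suppose that $\sum\alpha_n=\infty$ and $\sup\alpha_n<1$.
\begin{enumerate}
\item[(i)] Every infinite-dimensional Banach space has an equivalent norm, a closed subspace $Y$ and a linear nonexpansive map $U\colon Y\to Y$ with an exact KM orbit satisfying $\sum\beta_n\|w_n-Uw_n\|^2=\infty$.
\item[(ii)] On $\ell^2$ with an equivalent norm, there are a linear nonexpansive map $T$ and a smooth, strongly convex kernel with bounded second and third derivatives, such that \eqref{eq:BSKM} is unbounded for starting points arbitrarily close to $0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Hilbert space has a normalized Schauder basis $(e_j)$ and a vector $w=\sum c_je_j$ with $\sum c_j^2=\infty$ \cite{Bab}. Every infinite-dimensional Banach space has a subspace $Y$ with such a basis. Indeed, Dvoretzky's theorem and Mazur's construction (see \cite{AK}) give a subspace with a finite-dimensional decomposition whose $n$th block is $2$-isomorphic to $\ell^2_n$. Place copies of $e_1,\dots,e_n$ in that block, concatenate, and normalize. The $\ell^2$ norm of the coefficients is then unbounded on the unit ball, and the closed graph theorem supplies $w$.

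Identify the span of $e_{2k-1},e_{2k}$ with $\mathbb C$, and write $w^{(k)}$ for the corresponding coordinate. These coordinate maps are uniformly bounded. Let $U$ multiply the $k$th coordinate by
\[
\lambda_k=1-\omega_k^2+i\omega_k,\qquad\omega_k=2^{-2^k}.
\]
We have $|\lambda_k|^n\le\exp(-n\omega_{k+1}/4)$ and $|1-\lambda_k^n|\le2n\omega_k$. If $m$ is the number of $k\ge1$ with $n\omega_k\ge1$, it follows that
\[
\sum_{k\le m}|\lambda_k|^n+\sum_{k>m}|1-\lambda_k^n|
\]
is bounded independently of $n$. So $U^n$ is within bounded distance of the projection onto the coordinates $k>m$, and $U$ is power bounded. It is nonexpansive for the equivalent norm $\|w\|_U=\sup_{n\ge0}\|U^nw\|$, which extends to an equivalent norm on the whole space.

Start the KM iteration at $w$. In the window $\frac14\omega_k^{-2}\le A_n\le\frac12\omega_k^{-2}$,
\[
|(w_n-Uw_n)^{(k)}|\ge\omega_k|w^{(k)}|\prod_{j<n}(1-\alpha_j\omega_k^2)\ge\tfrac12\omega_k|w^{(k)}| .
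\]
These windows are disjoint, and the steps in the $k$th one sum to at least $\frac18\omega_k^{-2}$. Since $\sum_k|w^{(k)}|^2=\infty$, (i) follows.

(ii) Perform this construction on a Hilbert space $(Y,|\cdot|)$. On $Y\times\mathbb R$, normed by $(\|z\|_U^2+t^2)^{1/2}$, put $T(z,t)=(Uz,t)$ and
\[
\vartheta(z,t)=\tfrac12|z|^2+\tfrac12t^2+\kappa\,g(t)\,\chi(|z|^2/2).
\]
Here $g(t)=1/(1+e^{-t})$, and $\chi$ is smooth and compactly supported with $\chi(u)=u$ on $[0,1]$. For small $\kappa>0$ the kernel has the stated properties, and $|\kappa g\chi'|\le1/2$. For $|z|\le1$,
\[
\nabla\vartheta(z,t)=\bigl(w,\ t+f(t)|w|^2\bigr),\qquad w=(1+\kappa g(t))z,\quad f=\frac{\kappa g'}{2(1+\kappa g)^2}>0 .
\]
We may assume that $|f'|\le1$.

Let $w_n$ be the first component of $\nabla\vartheta(z_n,t_n)$. Start with $t_0=0$ and with $w_0$ a small nonzero multiple of the vector in (i). If $\|w_n\|_U\le1/2$, then $|z_n|\le1$, hence $z_n=w_n/(1+\kappa g(t_n))$ and $|Uz_n|\le1$. By induction, $(w_n)$ is the ordinary KM orbit of $U$. The second component of \eqref{eq:BSKM} and the parallelogram law give
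\[
t_{n+1}+f(t_{n+1})|w_{n+1}|^2=t_n+f(t_n)|w_{n+1}|^2+f(t_n)\,\beta_n|w_n-Uw_n|^2 .
\]
The function $t\mapsto t+f(t)|w_{n+1}|^2$ has derivative in $[\frac34,\frac54]$. Therefore
\[
t_{n+1}-t_n\ge\tfrac45f(t_n)\,\beta_n|w_n-Uw_n|^2 .
\]
If $(t_n)$ were bounded, $f(t_n)$ would be bounded away from zero, contradicting (i). So $t_n\to\infty$.
\end{proof}

Together with Theorem~\ref{thm:main}, part (i) gives a characterization: a Banach space is finite-dimensional if and only if, for each equivalent norm, \eqref{eq:energy} holds with some $K$ for all nonexpansive self-maps of closed convex sets that have a fixed point.

\begin{example}[The Constant and the Exponent]
Let $U=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ act on $\mathbb C^m$ with the maximum norm. Take $\alpha=1/2$ and $w_0=(1,\dots,1)$. Each window above contributes at least $1/64$ to the left side of \eqref{eq:energy}, so $K_{2m}\ge m/64$. For the single multiplier $\lambda_k$ on $\mathbb C$, the sum $\sum_nr(w_n)^\gamma$ is at least a constant times $\omega_k^{\gamma-2}$. Thus no uniform bound holds with an exponent $\gamma<2$, even in the Euclidean plane.
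\end{example}

\section{Conclusion and Future Directions}\label{sec:conclusion}

In finite dimension, the energy inequality for KM iterations does not depend on the geometry of the norm (Theorem~\ref{thm:main}). It yields a Lyapunov function for averaged maps (Corollary~\ref{cor:lyap}) and a local convergence theory for Bregman-SKM (Theorem~\ref{thm:as}). Propositions~\ref{prop:entropy} and~\ref{prop:infinite} show that this theory cannot in general be made global or infinite-dimensional.

We leave three questions open.\medskip

\noindent\textsc{Dependence on the Dimension:} Our upper bound on $K_d$ is doubly exponential, while the lower bound is linear. The radius of convergence in Theorem~\ref{thm:as} is accordingly very small. A polynomial bound would make it quantitatively useful.\medskip

\noindent\textsc{Arbitrary Step Sizes:} We treat constant steps and, from some index on, cube-summable steps. Lemma~\ref{lem:slow} uses invariance under time shifts, so general sequences $(\alpha_n)$ need a further idea.\medskip

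\noindent\textsc{Compatible Geometries:} It remains to describe the pairs of a norm and a kernel for which the Bregman iteration converges from every starting point.

\end{document}
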